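# STRATIFIED METRIC ENTROPY BY A SINGLE RANDOM ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The metric entropy of an infinite-width network depends on how smoothly its features vary with their parameters. The stratified entropy law of Anonymous (2027) bounds this entropy when the smoothness deteriorates near a thin set. Its proof uses vector-valued wavelets, Whitney's inequality, Carl's estimate for finite convex hulls, and two nested allocations of bits. We prove the same theorem without any of these. We expand the feature map in its own finite differences, sort the terms by size, and round every coefficient at random with one common step. A variance computation bounds the error, and one product formula counts the outcomes. The proof invokes no external theorem, loses no logarithm, and covers every endpoint case. It also works in spaces of type 2. With one threshold changed, it gives an exponent beyond the stratification condition, which is optimal for the numerical instance left open in the original paper.

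## 1 INTRODUCTION

Given a feature map $\Phi$ from a parameter space $\Theta$ into a Hilbert space $H$, the two-layer networks of arbitrary width and total outer weight at most $R$ form the set

$$\mathcal F_R=R\,\overline{\mathrm{aco}}\,\Phi(\Theta),$$

where $\mathrm{aco}$ is the absolutely convex hull. If $\Theta$ has dimension $p$ and $\Phi$ has smoothness $s$, its entropy numbers are $O(m^{-1/2-s/p})$ (Siegel & Xu, 2024).

Anonymous (2027) allows $\Phi$ to have only smoothness $s_0$ near a set $B$ of codimension $\nu$. Elsewhere it has smoothness $s_1$, with a constant growing like $\mathrm{dist}(\cdot,B)^{-\kappa}$. The main theorem of that paper replaces $s/p$ by

$$\gamma^\star=\min\Big\{\frac{s_1}{p},\ \frac{s_0}{p-\nu}\Big\},\qquad\text{provided }\kappa<\frac{\nu s_1}{p}.$$

Its proof splits $\mathcal F_R$ by scale and by distance to $B$, covers each piece, and decides how many bits each piece receives. Two observations make this unnecessary.

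**First: the hypothesis already supplies the atoms.** The difference between the polynomial interpolants on a cube and on one of its children is a linear combination of finite differences of $\Phi$. These are exactly the vectors that the hypothesis bounds, so no wavelet or polynomial approximation theorem is needed.

**Second: one rounding step serves all scales.** Once the atoms are normalised, all coefficients can be rounded without bias to the same lattice. Large coefficients then receive many digits and small ones usually become zero. The bits never have to be allocated.

**Contributions.**

1. **A direct covering argument** (Proposition 3), replacing both the finite-dictionary estimate and the allocation across scales.
2. **An elementary proof of the full stratified law** (Theorem 2), in which the size of $B$ enters through one count of cubes.
3. **An exponent for $\kappa>\nu s_1/p$** (Theorem 6), which answers part of Open Problem 19 of Anonymous (2027). The main proof does not depend on it.

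## 2 SETUP, BACKGROUND, AND WHAT IS NEW

**Entropy and differences.** Let $N(\varepsilon,F)$ be the least number of closed $\varepsilon$-balls covering $F\subset H$, and let $e_m(F)=\inf\{\varepsilon:N(\varepsilon,F)\le2^{m-1}\}$. We take $\Theta=\mathbb T^p=\mathbb R^p/\mathbb Z^p$ and view functions on it as periodic. Cubes are closed and axis-parallel. With $\Delta_h\Phi(\theta)=\Phi(\theta+h)-\Phi(\theta)$, put

$$\omega_M(\Phi,t;Q)=\sup\big\{\|\Delta_h^M\Phi(\theta)\|:\ |h|\le t,\ [\theta,\theta+Mh]\subset Q\big\}.$$

**The existing proof.** The only earlier proof of the stratified law that we know is in Appendix A of Anonymous (2027). Table 1 compares it with ours.

| | Anonymous (2027) | This paper |
|---|---|---|
| expansion of $\Phi$ | vector-valued wavelets (cited) | Lagrange interpolation |
| size of the atoms | Whitney's inequality (cited) | the hypothesis itself |
| gain of $m^{-1/2}$ | Carl's finite-hull estimate (cited) | additivity of variance |
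| combining scales | bit allocation in three ranges | one product formula |
| combining distances to $B$ | second allocation and truncation | one count of cubes |
| endpoint $\nu=p$ | separate argument | no separate argument |

*Table 1: The ingredients of the two proofs.*

### 2.1 Related work

**Convex-hull entropy.** The gain of $m^{-1/2}$ rests on Maurey's sampling argument (Pisier, 1981). Bounds without logarithmic loss go back to Carl (1982), Ball & Pajor (1990) and Carl (1997). The customary way to avoid logarithms is to distribute bits among dyadic blocks; Temlyakov (2025) gives a recent instance of this technique. Proposition 3 is equivalent to a known estimate (Remark 4), and we claim only its proof.

**Smooth dictionaries.** Bounding entropy through piecewise polynomials goes back to Birman & Solomyak (1967). We take the idea of telescoping interpolants of the parameter map from Siegel & Xu (2024), who treat uniform smoothness and then use Carl's estimate and an allocation across scales. Our continuity argument uses the doubling identity behind Marchaud's inequality (DeVore & Lorentz, 1993, Ch. 2).

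**Rounding and counting.** Independent unbiased rounding is a standard relative of Maurey's method (Raghavan & Thompson, 1987). The closest precedent for our use of it is Alistarh et al. (2017), who bound both the variance and the expected code length of a rounded finite-dimensional vector. Counting lattice points by a generating function is also classical (Mazo & Odlyzko, 1990). What we add is a cost, depending on the coordinate, that handles all scales together.

## 3 THE STRATIFIED ENTROPY LAW

The following are Definition 2 and Theorem 3 of Anonymous (2027), with the dependence on $C_B$ written out.

**Definition 1 (Stratified smoothness).** Fix a closed set $B\subseteq\mathbb T^p$, numbers $0\le\nu\le p$, $0<s_0\le s_1$, $\kappa\ge0$, $c_0\ge1$, and an integer $M>s_1$. The map $\Phi:\mathbb T^p\to H$ is *stratified smooth* with constants $A,C_B$ if, for all $\delta,t\in(0,1]$ and all cubes $Q$ of side $3Mt$:

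- (S0) $\|\Phi\|\le A$ everywhere;
- (S1) $|\{\theta:\mathrm{dist}(\theta,B)\le\delta\}|\le C_B\delta^\nu$;
- (S2) $\omega_M(\Phi,t;Q)\le At^{s_0}$;
- (S3) $\omega_M(\Phi,t;Q)\le At^{s_1}\mathrm{dist}(Q,B)^{-\kappa}$ if $\mathrm{dist}(Q,B)\ge c_0t$.

From now on, constants in $\lesssim$ depend only on $p,\nu,s_0,s_1,\kappa,M,c_0$.

**Theorem 2 (Stratified entropy).** *Let $\Phi$ be stratified smooth, and assume that either $B=\mathbb T^p$ or*

$$\kappa<\nu s_1/p.\tag{†}$$

*Put $\gamma^\star=\min\{s_1/p,\ s_0/(p-\nu)\}$, reading $s_0/0$ as $+\infty$, and $\Lambda=1+C_B$. Then for all $R,\varepsilon>0$ and $m\ge1$,*

$$e_m(\mathcal F_R)\lesssim\Lambda^{\gamma^\star}RA\,m^{-1/2-\gamma^\star},\qquad \log N(\varepsilon,\mathcal F_R)\lesssim\big(\Lambda^{\gamma^\star}RA/\varepsilon\big)^{1/(1/2+\gamma^\star)}.$$

When $B=\mathbb T^p$, (S1) forces $\nu=0$, so $\gamma^\star=s_0/p$.

Appendix A contains the whole proof. The only cover it constructs is the following one.

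**Proposition 3 (One rounding).** *Let $\gamma>0$, and let $u_1,u_2,\ldots\in H$ have norm at most $1$. Let $K$ be the closure of the set of finite sums $\sum_kb_ku_k$ whose real coefficients satisfy*

$$\sum_{k>t}|b_k|\le t^{-\gamma}\qquad\text{for every real }t>0.\tag{1}$$

*Then $\log N(\varepsilon,K)\le C_\gamma\varepsilon^{-1/(1/2+\gamma)}$ for all $\varepsilon>0$, and $e_m(K)\le C_\gamma m^{-1/2-\gamma}$ for all $m\ge1$.*

The set $K$ is closed and absolutely convex, so it suffices to place each single feature $\Phi(\theta)$ in a fixed multiple of $K$. Each triadic cube receives a weight, namely the bound that (S2) or (S3) gives for its finite differences. Only $O(\varepsilon^{-1/\gamma^\star})$ cubes have weight at least $\varepsilon$, so the $k$th largest weight is $O(k^{-\gamma^\star})$. A single feature uses one nested chain of cubes, and the weights on a chain form at most two geometrically decreasing runs. These two facts give (1) up to a constant.

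**Remark 4 (Relation to the multiscale estimate).** Suppose dictionaries $\mathbb D_j$, $j\ge0$, have at most $N2^{j\mu}$ elements, of norm at most $\rho2^{-j\sigma}$. Listing their normalised elements level by level puts $\sum_j\mathrm{aco}\,\mathbb D_j$ inside $C_{\mu,\sigma}\rho N^{\gamma}K$, with $\gamma=\sigma/\mu$. Thus Proposition 3 reproves Proposition 4 of Anonymous (2027). Grouping the indices $k$ dyadically gives the converse implication.

**Remark 5 (Type 2).** The inner product is used only to add variances in (2) below. In a Banach space with type-2 constant $T$, independent centred vectors satisfy $\mathbb E\|\sum Y_k\|^2\le4T^2\sum\mathbb E\|Y_k\|^2$ (Ledoux & Talagrand, 1991, Ch. 9). Theorem 2 therefore holds in such spaces, with constants that also depend on $T$.

## 4 BEYOND THE STRATIFICATION CONDITION

Condition (†) is needed only to count cubes. The count can also be made when the inequality is reversed.

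**Theorem 6 (Fast blow-up).** *Suppose $\kappa>\nu s_1/p$, and put*

$$\eta=\min\Big\{1,\ \frac{s_1-s_0}{\kappa}\Big\},\qquad\gamma^\circ=\frac{s_0}{p-\eta\nu}.$$

*(i) Every stratified smooth $\Phi$ satisfies the bounds of Theorem 2 with $\gamma^\circ$ in place of $\gamma^\star$.*

*(ii) If also $\kappa\ge s_1-s_0$ and $\nu\in\{1,\dots,p\}$, then no larger exponent holds uniformly over the class.*

The proof is in Appendix B. Open Problem 19 of Anonymous (2027) singles out $p=10$, $\nu=1$, $s_1=\frac32$, $s_0=\frac54$, $\kappa=\frac14$, for which the two entropy exponents available there are about $0.602$ and $0.625$. By Theorem 6, the optimal exponent for this class is $\frac12+\frac5{36}\approx0.639$.

## 5 DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

**Scope.** Theorem 2 and its applications to ReLU features and learning rates are due to Anonymous (2027). Those applications use only the statement of the theorem, and we do not revisit them. The examples in Theorem 6(ii) vary with $m$ and give no lower bound for a particular ReLU dictionary.

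**Open problem 7 (Remaining cases).** At $\kappa=\nu s_1/p>0$, our count of far cubes acquires a logarithm. Is a logarithmic loss ever necessary there? Is $\gamma^\circ$ still optimal when $\nu s_1/p<\kappa<s_1-s_0$?

## REPRODUCIBILITY STATEMENT

Appendices A and B prove the proposition and both theorems without relying on any cited result. There are no experiments.

## AI USE STATEMENT

The arguments and the text were produced by an AI system. They have not been formally verified.

## A PROOF OF THEOREM 2

### A.1 One rounding

*Proof of Proposition 3.* Fix a real $n>0$ and put $\delta=n^{-1-\gamma}$. Let $f=\sum b_ku_k$ be a finite sum satisfying (1). Round each $b_k/\delta$ independently to its floor or ceiling $Z_k$, in such a way that $\mathbb EZ_k=b_k/\delta$. Then $\mathbb E|Z_k|=|b_k|/\delta$, since rounding never reverses a sign. Also $\mathrm{Var}\,Z_k\le\min\{1,|b_k|/\delta\}$, since the variance is at most the fractional part of $|b_k|/\delta$.

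*Error.* Splitting the sum at $k=n$ gives

$$\mathbb E\Big\|f-\delta\sum_kZ_ku_k\Big\|^2\le\delta^2\sum_k\mathrm{Var}\,Z_k\le\delta^2n+\delta n^{-\gamma}=2n^{-1-2\gamma}.\tag{2}$$

*Cost.* Let $\lambda(x)=\log(1+x^{1+\gamma})$. For a finitely supported integer sequence $z$, define $\mathrm{cost}(z)=\sum_k|z_k|\lambda(k/n)$. Writing $\lambda(k/n)=\int_0^{k/n}\lambda'$ and using (1),

$$\mathbb E\,\mathrm{cost}(Z)=\frac1\delta\int_0^\infty\lambda'(x)\sum_{k>nx}|b_k|\,dx\le an,\qquad a:=\int_0^\infty\frac{1+\gamma}{1+x^{1+\gamma}}\,dx<\infty.$$

By Markov's inequality, the squared error and the cost each exceed three times their bound with probability at most $1/3$. Hence $f$ is within $\sqrt6\,n^{-1/2-\gamma}$ of some $\delta\sum z_ku_k$ with $\mathrm{cost}(z)\le3an$.

*Count.* For $y>0$ we have $\sum_{j\in\mathbb Z}(1+y)^{-|j|}=1+2/y$. Therefore

$$\sum_ze^{-\mathrm{cost}(z)}=\prod_{k\ge1}\Big(1+2(n/k)^{1+\gamma}\Big)\le e^{a'n},\qquad a':=\int_0^\infty\log(1+2x^{-1-\gamma})\,dx<\infty,$$

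where the inequality compares a decreasing sum with its integral. So at most $e^{(3a+a')n}$ sequences have cost at most $3an$. A finite union of closed balls is closed, and we obtain

$$\log N\big(\sqrt6\,n^{-1/2-\gamma},K\big)\le(3a+a')\,n\qquad\text{for all }n>0.$$

This is the first claim. For the second, take $n=(m-1)\log2/(3a+a')$ when $m\ge2$. When $m=1$, letting $t\uparrow1$ in (1) shows that $K$ lies in the unit ball. □

### A.2 Weights of cubes

By homogeneity, assume $A=R=1$. Starting from the root $[0,1]^p$, divide each cube into $3^p$ congruent children. A *chain* is a sequence $Q_0\supset Q_1\supset\cdots$ that starts at the root and passes to a child at each step.

For one of these triadic cubes $Q$, of side $\ell$, let $d_Q=\min\{1,\mathrm{dist}(Q,B)\}$. Call $Q$ *far* if $d_Q>c_0\ell$ and *near* otherwise, and set

$$w_Q=\begin{cases}\ell^{s_0},&Q\text{ near},\\ \ell^{s_1}d_Q^{-\kappa},&Q\text{ far}.\end{cases}$$

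The root is near and has weight $1$. For every other cube, (S2) and (S3) give

$$\omega_M\big(\Phi,\ell/(3M);Q\big)\le w_Q.\tag{3}$$

If (†) holds with $\kappa=0$, we use $\kappa=\nu s_1/(2p)$ in the weights instead. This preserves (†), and it preserves (3) because $d_Q\le1$.

**Lemma 8.** *For every $\varepsilon>0$:*

*(a) on any chain, the weights that are at most $\varepsilon$ have sum $\lesssim\varepsilon$;*

*(b) $\#\{Q:w_Q\ge\varepsilon\}\lesssim\Lambda\varepsilon^{-1/\gamma^\star}$.*

*Proof.* (a) Along a chain, $\ell$ decreases and $d_Q$ does not. So the chain is a run of near cubes, possibly followed by a run of far cubes. Within either run, each step divides the weight by at least $3^{s_0}$. The sum is thus at most $2\varepsilon/(1-3^{-s_0})$.

(b) For $r\ge\ell$,

$$\#\{Q\text{ of side }\ell:\ d_Q\le r\}\lesssim\Lambda\,\ell^{-p}\min\{1,r\}^\nu.\tag{4}$$

Indeed, if $(1+\sqrt p)r\le1$, these cubes lie within distance $(1+\sqrt p)r$ of $B$, and (S1) bounds their total volume. Otherwise the total number $\ell^{-p}$ of cubes is a sufficient bound.

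By (4), the near cubes of side $\ell$ number $\lesssim\Lambda\ell^{\nu-p}\le\Lambda\ell^{-s_0/\gamma^\star}$. Summing over the triadic lengths with $\ell^{s_0}\ge\varepsilon$ gives $\lesssim\Lambda\varepsilon^{-1/\gamma^\star}$.

If $B=\mathbb T^p$ there are no far cubes. Otherwise (†) holds, so $\kappa<s_1$ and far cubes have $w_Q\le\ell^{s_1-\kappa}\le1$. We may therefore assume $\varepsilon\le1$. Put $\ell_*=\varepsilon^{1/s_1}$. A far cube with $w_Q\ge\varepsilon$ satisfies $\ell<d_Q\le(\ell/\ell_*)^{s_1/\kappa}$. By (4), the number of such cubes of side $\ell$ is

$$\lesssim\Lambda\,\ell^{-p}\min\{1,\ell/\ell_*\}^{\nu s_1/\kappa}.\tag{5}$$

Condition (†) says that $\nu s_1/\kappa>p$, so these bounds decay geometrically on both sides of $\ell_*$. Their sum is $\lesssim\Lambda\ell_*^{-p}=\Lambda\varepsilon^{-p/s_1}\le\Lambda\varepsilon^{-1/\gamma^\star}$. □

### A.3 Expansion in finite differences

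A triadic cube $Q=x+[0,\ell]^p$ has a *coarse grid* and a *fine grid*,

$$x+\tfrac{\ell}{M}\{0,\dots,M-1\}^p\qquad\text{and}\qquad x+\tfrac{\ell}{3M}\{0,\dots,3M-1\}^p.$$

The fine grid contains the coarse grids of $Q$ and of all its children. Let $P_Q$ denote Lagrange interpolation on the coarse grid by polynomials of degree less than $M$ in each variable.

Let $V_Q$ be the list of all $M$th differences of $\Phi$ over $M+1$ consecutive points on an axis-parallel line of the fine grid. For the root, append the values of $\Phi$ on the coarse grid. Each list has $O(1)$ entries. By (3), or by (S0) for the root, each entry has norm at most $2^Mw_Q$.

**Lemma 9.** *Let $(Q_j)$ be a chain shrinking to $\theta$. For every $J\ge1$, the vector $P_{Q_J}\Phi(\theta)$ is a linear combination of the entries of $V_{Q_0},\dots,V_{Q_{J-1}}$, with real coefficients of size $O(1)$. Moreover, $P_{Q_J}\Phi(\theta)\to\Phi(\theta)$ as $J\to\infty$.*

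*Proof. Expansion.* Let $Q'$ be a child of $Q$. For a real function $g$ on the fine grid of $Q$, let $Dg$ be its list of $M$th differences as above.

Suppose $Dg=0$. Then $g-P_Qg$ is a polynomial of degree less than $M$ along each axis-parallel grid line. It vanishes on the coarse grid and hence, freeing one coordinate at a time, on the whole fine grid. It follows that $P_{Q'}g=P_Qg$.

The linear map $P_{Q'}-P_Q$ thus vanishes on $\ker D$, so it factors through $D$. In other words, there are polynomials $\pi_i$ such that

$$P_{Q'}g-P_Qg=\sum_i\pi_i\,(Dg)_i\qquad\text{for all }g.$$

Choose the $\pi_i$ once for each of the $3^p$ children of the root, and obtain all others by translation and scaling. Then $|\pi_i|\lesssim1$ on $Q$. The identity is linear in the values of $g$, so it also holds for $g=\Phi$. Summing it along the chain and adding the Lagrange formula for $P_{Q_0}\Phi(\theta)$ proves the first claim.

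*Convergence.* The vector $P_{Q_J}\Phi(\theta)$ combines $M^p$ values of $\Phi$ in $Q_J$ with bounded coefficients that sum to $1$. So it suffices to show that $\Phi$ is continuous. Let $\beta_r=\limsup_{h\to0}\sup_y\|\Delta_h^r\Phi(y)\|$. This is finite by (S0), and zero for $r\ge M$ by (S2). Now

$$\Delta_{2h}^r=(2\Delta_h+\Delta_h^2)^r=2^r\Delta_h^r+\text{higher powers of }\Delta_h.$$

If $r\ge1$ and $\beta_j=0$ for all $j>r$, this gives $\beta_r=2^r\beta_r$, so $\beta_r=0$. Downward induction yields $\beta_1=0$. □

### A.4 Sorting

By Lemma 8(b), the entries of all the lists $V_Q$ can be arranged in one sequence $v_1,v_2,\ldots$ so that the weights $w_1,w_2,\ldots$ of their cubes are nonincreasing. The same bound at $\varepsilon=w_k$ gives $k\lesssim\Lambda w_k^{-1/\gamma^\star}$, that is,

$$w_k\lesssim(\Lambda/k)^{\gamma^\star}.$$

Put $u_k=v_k/(2^Mw_k)$, and let $K$ be the set of Proposition 3 for these vectors and $\gamma=\gamma^\star$.

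Given $\theta\in[0,1]^p$, choose a chain shrinking to it. Lemma 9 writes $P_{Q_J}\Phi(\theta)$ as a finite sum $\sum b_ku_k$ with $|b_k|\lesssim w_k$. The sum has $O(1)$ terms for each cube of the chain and no other terms. Those with $k>t$ have weight $\lesssim(\Lambda/t)^{\gamma^\star}$, so Lemma 8(a) gives

$$\sum_{k>t}|b_k|\lesssim(\Lambda/t)^{\gamma^\star}\qquad\text{for all }t>0.$$

Hence $P_{Q_J}\Phi(\theta)\in C\Lambda^{\gamma^\star}K$, with $C$ independent of $\theta$ and $J$. Since $K$ is closed and absolutely convex, $C\Lambda^{\gamma^\star}K$ contains every $\Phi(\theta)$, and then all of $\mathcal F_1$. Proposition 3 gives both bounds of Theorem 2. □

## B PROOF OF THEOREM 6

**(i) Upper bound.** We have $\eta\nu\le\nu s_1/\kappa<p$, so $\gamma^\circ$ is positive and finite. Now call a cube far if $d_Q>c_0\ell^\eta$, and keep the formula for $w_Q$. Since $\ell^\eta\ge\ell$, estimate (3) still holds. Lemma 8(a) and Lemma 9 are unchanged, so we only need Lemma 8(b) with $\gamma^\circ$.

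By (4), the near cubes of side $\ell$ number $\lesssim\Lambda\ell^{\eta\nu-p}=\Lambda\ell^{-s_0/\gamma^\circ}$. These are summed as before.

A far cube has $w_Q\le\ell^{s_1-\eta\kappa}\le\ell^{s_0}$. So $w_Q\ge\varepsilon$ forces $1\ge\ell\ge\ell_0:=\varepsilon^{1/s_0}$. The bound (5) is at most $\Lambda\ell^{-p}(\ell^{s_1}/\varepsilon)^{\nu/\kappa}$, in which the power of $\ell$ is now negative. Its sum over $\ell\ge\ell_0$ is therefore

$$\lesssim\Lambda\,\ell_0^{-p+\nu(s_1-s_0)/\kappa}\le\Lambda\,\ell_0^{\eta\nu-p}=\Lambda\,\varepsilon^{-1/\gamma^\circ}.$$

Section A.4 now applies with $\gamma^\circ$.

**(ii) Lower bound.** Here $\eta\kappa=s_1-s_0$. Take $B=\{0\}^\nu\times\mathbb T^{p-\nu}$, which satisfies (S1) with $C_B=2^\nu$. Fix a smooth $\psi\ge0$ with compact support in $(0,1)^p$ and maximum $1$.

For a triadic length $\ell$, let $x_1,\dots,x_m$ be the lower corners of the triadic cubes of side $\ell$ inside $[0,\ell^\eta]^\nu\times[0,1]^{p-\nu}$. Then $m\asymp\ell^{\eta\nu-p}$. With orthonormal vectors $\xi_1,\dots,\xi_m$, define

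$$\Phi(\theta)=\ell^{s_0}\sum_{i=1}^m\psi\Big(\frac{\theta-x_i}{\ell}\Big)\xi_i$$

on $[0,1]^p$, and extend it periodically. The supports are disjoint, so $\|\Phi\|\le1$ and

$$\|\Delta_h^M\Phi\|\lesssim\ell^{s_0}\min\{1,|h|/\ell\}^M\le\min\big\{|h|^{s_0},\ |h|^{s_1}\ell^{-\eta\kappa}\big\}.$$

Any cube that meets the support of $\Phi$ has $\mathrm{dist}(Q,B)\le\sqrt\nu\,\ell^\eta$, and on all other cubes the modulus vanishes. Hence (S0), (S2) and (S3) hold with $A$ independent of $\ell$.

The set $\mathcal F_1$ contains $\ell^{s_0}\mathrm{aco}\{\xi_1,\dots,\xi_m\}$. In dimension $m$, the hull $\mathrm{aco}\{\xi_i\}$ has volume $2^m/m!\ge(2/m)^m$, while the unit ball has volume at most $(2\pi e/m)^{m/2}$. Comparing volumes gives

$$e_m(\mathcal F_1)\ge\ell^{s_0}(2\pi e\,m)^{-1/2}\asymp m^{-1/2-\gamma^\circ}.$$

Since $m\to\infty$ as $\ell\to0$, no larger exponent can hold uniformly. □
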